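\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\renewcommand{\P}{{\rm P}}
\newcommand{\E}{{\rm E}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\FWER}{{\rm FWER}}
\newcommand{\Power}{{\rm Power}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{A Mutual Information Boundary for Detection of Change Points\\ in Piecewise Stationary Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a jump must be to be discovered in a sequence of length $L$, when the noise is Gaussian and its correlation is unknown, unrestricted and free to change along the sequence. Suppose that $J$ jumps of size at least $a$ have stationary stretches of lengths $d\ge d'$ on their two sides, where the noise increments have spectral density $g$ with $\log g$ integrable. Put
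\[
\Lambda(a,d)=\frac{d}{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{a^2}{d\,g(\omega)}\Big)d\omega,\qquad \lambda=\log\frac{L}{Jd}\to\infty .
\]
If $\Lambda(a,d+d')\le(1-\varepsilon)\lambda$, no procedure with false discovery rate (FDR) at most $\alpha$ has asymptotic worst-case power above $\alpha$. If $\Lambda(a,d)\ge(1+\varepsilon)\lambda$, one adaptive procedure with finite-sample FDR control has power tending to one. The second statement is proved, under growth conditions on $d'$ and $\lambda$, for every such $g$ when $a^2/d$ has a positive limit, and for short and long memory spectra when $a^2/d\to0$. The two bounds agree if $d'=o(d)$ and are within a factor of two otherwise. For short memory noise with long-run variance $\sigma^2$, in the regime $a^2/d\to0$ and $d'=o(d)$, the boundary is $a^2d=4\sigma^2\lambda^2$, so the familiar logarithm is squared. Under related growth conditions we also find the exact crossover to the boundary for known noise as $d'$ shrinks, and the exact length needed by simultaneous confidence intervals.
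\end{abstract}

\section{Introduction}

Long records in genomics, climatology and sensing are routinely searched for jumps in the mean. Their noise is seldom independent, and slow fluctuations of correlated noise are easily mistaken for jumps. Cheng, He and Schwartzman \cite{CHS} addressed this with the dSTEM algorithm, which builds on the peak detection method of \cite{SGA,CS} and is extended to piecewise linear signals in \cite{HCZ}. It smooths and differentiates the data and then tests the local extrema. Their theory gives asymptotic control of the false discovery rate (FDR) and power consistency for a fixed bandwidth and growing jumps, with the spectral moments of the noise known. In their data analyses these moments are estimated from the same sequence, and a precise optimization of the bandwidth is left open. This raises a basic question: which jumps can be discovered at all, and with which kernel, when nothing is known about the correlation?

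For independent noise the picture is well developed. With segments of length $d$, a jump of size $a$ is detectable once $a^2d$ is of order $\log(L/d)$ \cite{FMS,VFLR}, and sharp constants are given in \cite{JW}. Pein, Sieling and Munk \cite{PSM} allow an unknown variance that changes between segments. FDR control is obtained in \cite{LMS} and, for reported intervals, by Davis and Walther \cite{DW} and Wei et al.\ \cite{WBRC}; the paper \cite{DW} also contains lower bounds. For dependent noise, asymptotic guarantees are available under weak dependence \cite{DEV}, and a change can be distinguished from specified forms of long memory \cite{BHKS}. Over large classes of stationary Gaussian errors, however, standard autocorrelation robust tests can have size one \cite{PP}.

Our results differ from these in two respects. First, error control is required in finite samples for every stationary Gaussian correlation, which may also change from one segment to the next. Second, the resulting boundary is not a threshold on the signal-to-noise ratio. It is a threshold on
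\begin{equation}\label{eq:Lambda}
\Lambda(a,d)=\frac{d}{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{a^2}{d\,g(\omega)}\Big)d\omega ,
\end{equation}
where $g$ is the spectral density of the noise increments near the jump. This is Shannon's formula for the information carried by a white Gaussian input of total energy $a^2$, spread over $d$ time points, in a channel with noise spectrum $g$.

The reason is as follows. Adding white increments of variance $a^2/d$ to the noise leaves the increments stationary. The modified noise imitates a jump, together with the original noise around it, with probability about $e^{-\Lambda}$. Hence no valid p-value at a jump can be much smaller than $e^{-\Lambda}$. We show that this value is attained by dividing the smoothed derivative by its own root mean square on \emph{one side} of the point under test. The best kernel for this statistic solves the problem known in communication theory as decision feedback equalization \cite{Salz,CDEF}, whose value is given by the same integral.

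Let $J$ be the number of jumps sought, let $d\ge d'$ be the lengths of the stationary stretches beside each of them, and let $\lambda=\log\{L/(Jd)\}$. The main result, Theorem \ref{thm:main}, places the FDR detection boundary between $\Lambda(a,d+d')=\lambda$ and $\Lambda(a,d)=\lambda$. It is therefore exact when $d'=o(d)$. The impossibility half needs no regularity of $g$ beyond integrability of $\log g$. The other half needs conditions (C1) and (C2) of \S\ref{sec:main}. Under these conditions, for small jumps in short memory noise, $a^2d$ must be of order $\lambda^2$. This is so even if the noise around the jumps happens to be white.

Two further results complete the description, each under its own growth conditions. For short memory noise with long-run variance $\sigma^2$ and $d'=o(d)$, Theorem \ref{thm:tanh} gives the boundary
\[
\frac{a\sqrt d}{2\sigma}\tanh\Big(\frac{ad'}{\sigma\sqrt d}\Big)=\lambda ,
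\]
which shows exactly when ignorance of the correlation begins to cost power. Theorem \ref{thm:tol} shows that under familywise error control the shortest achievable interval length $b$ solves $\Lambda(a,b)\sim\log(L/b)$, when both stretches have length $d\ge b$ and $\log(L/d)\sim\log(L/b)$.

The lower bounds in these three theorems use noise whose correlation changes along the sequence. Proposition \ref{prop:single} shows that $\Lambda$ also governs the test for a single late change in noise that is stationary throughout.

\section{The multiple testing scheme}

\subsection{The model}

We observe $y(t)=\mu(t)+z(t)$ for $t=0,\dots,L$, with $\mu$ piecewise constant and $z$ centered Gaussian. The overall level is unknown, so all procedures are functions, possibly randomized, of the increments
\[
x(t)=y(t)-y(t-1),\qquad t=1,\dots,L .
\]
Intervals are sets of consecutive integers. An interval $I\subset[1,L]$ is \emph{null} if $(x(t))_{t\in I}$ is centered Gaussian with a Toeplitz covariance matrix.

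If $z$ is stationary, or has stationary increments, the null intervals are exactly those containing no jump of $\mu$. If the law of the noise changes between segments, an interval that is non-null because of such a change also counts as a true discovery. We do not restrict the number of segments or the dependence between them.

Write $\av f=(2\pi)^{-1}\int_{-\pi}^\pi f(\omega)\,d\omega$, and $\hat c(\omega)=\sum_jc_je^{ij\omega}$ for a sequence $c$. Throughout, $g\ge0$ is even and both $g$ and $\log g$ are integrable. We denote by $\xi$ a centered stationary Gaussian sequence with ${\rm Cov}(\xi(0),\xi(j))=\av{ge^{ij\omega}}$. Put
\[
\mI_g(\rho)=\tfrac12\av{\log(1+\rho/g)},\qquad\text{so that}\quad \Lambda(a,d)=d\,\mI_g(a^2/d).
\]
As a function of $d$, $\Lambda(a,d)$ increases and $\Lambda(a,d)/d$ decreases. Hence
\begin{equation}\label{eq:mono}
\Lambda(a,d)\le\Lambda(a,d+d')\le(1+d'/d)\,\Lambda(a,d).
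\end{equation}

\subsection{One-sided studentization of the smoothed derivative}

A \emph{kernel} is a finitely supported integer sequence $c=(c_j)$ with $c_0\ne0$. We extend it to a function $c(\cdot)$ on $\mathbb R$ by linear interpolation. For a bandwidth $\gamma\in\{1,2,4,\dots\}$ the smoothed derivative is
\[
y'_{c,\gamma}(t)=\sum_{u\in\mathbb Z}c(u/\gamma)\,x(t+u).
\]
A left test at $t$ with $r\ge2$ terms uses $U_j=y'_{c,\gamma}(t-j\gamma)$ for $j=0,\dots,r-1$. A right test uses $t+j\gamma$ instead. The \emph{interval} of the test is the smallest one containing all indices of $x$ that enter these variables. Its p-value is
\begin{equation}\label{eq:p}
p=\min\bigg\{1,\ \sqrt{er}\,\Big(1+\frac{U_0^2}{U_1^2+\dots+U_{r-1}^2}\Big)^{-(r-1)/2}\bigg\},
\end{equation}
with the convention $0/0=0$. The scale of $c$ does not affect $p$, so kernels approximate any finitely supported real sequence with $c_0\neq0$.

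Fix an enumeration $c^{(1)},c^{(2)},\dots$ of all kernels. A test is specified by a kernel $c^{(n)}$ with $n\le L$, powers of two $1\le h\le\gamma\le L$, an integer $r\ge2$, a side, and a multiple $t$ of $h$, such that its interval lies in $[1,L]$. With $\nu(n)=1/\{n(n+1)\}$, its weight is
\begin{equation}\label{eq:w}
w=\frac h{2L}\,\nu(n)\,\nu\big(1+\lfloor\log_2(L/\gamma)\rfloor\big)\,\nu\big(1+\log_2(\gamma/h)\big)\,\nu(r-1).
\end{equation}
Since $\sum_{n\ge1}\nu(n)=1$, the weights sum to at most one. We write $I_i$, $p_i$ and $w_i$ for the interval, p-value and weight of test $i$.

\subsection{The algorithm}

Fix $\alpha\in(0,1)$ and let $H_L=\sum_{k=1}^L1/k$.

\begin{algo}\label{alg}\hfill
\begin{enumerate}
\item \emph{Differential smoothing}: compute $y'_{c,\gamma}$ for the kernels and bandwidths above.
\item \emph{P-values}: compute \eqref{eq:p} for every test.
\item \emph{Multiple testing}: let $\mS(0)=\emptyset$ and $\mS(k)=\{I_i: p_i\le\alpha kw_i/H_L\}$ for $k\ge1$. Let $\hat k$ be the largest $k\le L$ such that $\mS(k)$ contains $k$ pairwise disjoint intervals. Report $\mS(\hat k)$.
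\end{enumerate}
The \emph{Bonferroni version} reports $\{I_i:p_i\le\alpha w_i\}$ instead.
\end{algo}

Step 1 is the differential smoothing of \cite{CHS}, evaluated on grids instead of at local extrema. Reporting significant intervals, with weights across scales, follows \cite{JW}. Counting disjoint intervals in a step-up rule appears in \cite{DW}, and the factor $H_L$ is the correction of \cite{BY}.

\subsection{P-values}

For independent variables the next bound is the Chernoff bound for a beta distribution; see \cite{DG}. We need it under arbitrary stationary dependence.

\begin{lemma}\label{lem:student}
Let $(X_1,\dots,X_r)$ be centered Gaussian with Toeplitz covariance $\Sigma$. For $1/r\le\theta<1$,
\begin{equation}\label{eq:student}
\P\Big(X_r^2>\theta\sum_{j=1}^rX_j^2\Big)\le\sqrt{r\theta}\,\Big(\frac{1-\theta}{1-1/r}\Big)^{(r-1)/2}.
\end{equation}
Consequently, if $I_i$ is null, then $\P(p_i\le u)\le u$ for all $u\geq0$.
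\end{lemma}

\begin{proof}
The event is open. By adding a little white noise and using Fatou's lemma, we may assume that $\Sigma$ is positive definite. The matrix $\Id-e_re_r^\top/\theta$ has one negative and $r-1$ positive eigenvalues. So $\sum_jX_j^2-X_r^2/\theta$ is distributed as $\sum_{j=1}^{r-1}l_jZ_j^2-l_0Z_0^2$, with all $l_j>0$ and $Z_j$ independent standard normal. As $\P(Z_0^2>u)\le e^{-u/2}$, the left side of \eqref{eq:student} is at most $\prod_{j\ge1}(1+l_j/l_0)^{-1/2}$. For $u\ge0$ put
\[
D(u)=\det\{\Id+u\Sigma(\Id-e_re_r^\top/\theta)\}=(1-ul_0)\prod_{j\ge1}(1+ul_j).
\]
If $D(u)>0$, then $u<1/l_0$, and the probability is at most $D(u)^{-1/2}$.

Let $A=\Id+u\Sigma$. For a sequence with covariance $A$, let $q_j$ be the conditional variance of the $j$th term given the earlier ones. Then $\det A=q_1\cdots q_r$ and $(A^{-1})_{rr}=1/q_r$. Since $A$ is Toeplitz, $q_1\ge\dots\ge q_r$. The matrix determinant lemma and the identity $uA^{-1}\Sigma=\Id-A^{-1}$ give
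\[
D(u)=q_1\cdots q_r\Big(1-\frac{1-1/q_r}{\theta}\Big).
\]
The function $u\mapsto q_r$ is continuous, equals $1$ at $u=0$ and tends to infinity. Choose $u$ so that $q_r=(1-1/r)/(1-\theta)$. The last factor then equals $1/(r\theta q_r)$, so $D(u)\ge q_r^{r-1}/(r\theta)$. This proves \eqref{eq:student}.

If $I_i$ is null, then $(U_{r-1},\dots,U_0)$ is centered Gaussian with Toeplitz covariance. For $0<u<1$, the event $\{p_i<u\}$ is the event in \eqref{eq:student} with $\sqrt{er}(1-\theta)^{(r-1)/2}=u$. Because $(1-1/r)^{r-1}\ge1/e$, this $\theta$ exceeds $1/r$ and the bound is at most $u$. Limits from the right give the claim.
\end{proof}

\subsection{Error definitions}

A procedure reports a family of intervals. Let $R$ be the largest number of pairwise disjoint reported intervals, and $V$ the largest number of pairwise disjoint reported null intervals. Define
\[
\FDR=\E\Big\{\frac V{R\vee1}\Big\},\qquad \FWER=\P(V\ge1).
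\]
For procedures that report disjoint intervals these are the usual definitions. In general, any $R$ disjoint reported intervals have false discovery proportion at most $V/R$. Reporting the same jump many times does not increase $R$.

\subsection{Power}

Let $a>0$ and let $d\ge d'\ge1$ be integers. A point $v$ is a \emph{target}, with \emph{window} $W=[v-d+1,v+d']$ or $W=[v-d',v+d-1]$, if $W\subset[1,L]$ and
\[
(x(t))_{t\in W}\ \text{ has the law of }\ \big(a_v\mathbf 1(t=v)+\xi(t)\big)_{t\in W}\quad\text{for some }|a_v|\ge a .
\]
It is \emph{discovered} if some reported interval $I$ satisfies $v\in I\subset W$. We define
\[
\Power=\inf\ \frac1J\sum_{j=1}^J\P(v_j\text{ is discovered}),
\]
where the infimum is over all Gaussian laws of $x$ and all choices of $J$ targets with disjoint windows. As in \cite{VFLR,JW}, other change points outside the windows are allowed.

\section{FDR control and the detection boundary}\label{sec:main}

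Limits are taken as $L\to\infty$, and $a,d,d',J$ may depend on $L$. Recall that $\lambda=\log\{L/(Jd)\}$. The power guarantees use the following conditions.

\begin{enumerate}
\item[(C1)] The density $g$ is fixed, and one of the following holds.
\begin{enumerate}
\item[(A)] $a^2/d\to\rho\in(0,\infty)$.
\item[(B)] $a^2/d\to0$, and for some $\beta\in(1,3)$ the ratio $g(\omega)/|\omega|^\beta$ is bounded away from $0$ and $\infty$ and tends to a limit $\kappa$ as $\omega\to0$.
\end{enumerate}
\item[(C2)] $(d'/d)\Lambda(a,d)\to\infty$ and $\lambda/\log\log L\to\infty$.
\end{enumerate}

Case (A) puts no further condition on $g$. If $z$ is stationary with spectral density $f$, then $g=4\sin^2(\omega/2)f$. So case (B) with $\beta=2$ covers every continuous positive $f$, and $\kappa=f(0)$ is the long-run variance. It also covers fractional Gaussian noise with Hurst index $(3-\beta)/2$. The first part of (C2) leaves room for the kernel on the short side of the jump.

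In case (B), substitute $\omega=(\rho/\kappa)^{1/\beta}u$ and use dominated convergence together with $\int_0^\infty\log(1+u^{-\beta})du=\pi/\sin(\pi/\beta)$. This gives
\begin{equation}\label{eq:small}
\mI_g(\rho)\sim\frac{(\rho/\kappa)^{1/\beta}}{2\sin(\pi/\beta)}\qquad\text{as }\rho\to0 .
\end{equation}

\subsection{Error control}

\begin{theorem}\label{thm:fdr}
For every $L$ and every law of $x$, Algorithm \ref{alg} has $\FDR\le\alpha$ and its Bonferroni version has $\FWER\le\alpha$.
\end{theorem}

\begin{proof}
The second claim follows from Lemma \ref{lem:student} and a union bound. For the first we use the argument of \cite{BY,BR}. Let $K_i$ be the least $k\ge1$ with $p_i\le\alpha kw_i/H_L$. Each reported interval comes from a test with $K_i\le\hat k\le R\le L$. Hence $V/(R\vee1)$ is at most the sum of $\mathbf 1(K_i\le L)/K_i$ over tests with null intervals. For such a test, Lemma \ref{lem:student} gives
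\[
\E\frac{\mathbf 1(K_i\le L)}{K_i}=\sum_{k=1}^{L-1}\frac{\P(K_i\le k)}{k(k+1)}+\frac{\P(K_i\le L)}L\le\alpha w_i .
\]
Summing over $i$ completes the proof.
\end{proof}

The proof also applies if only tests with $|I_i|\le b$ are used. When the noise is stationary, choosing one point in each of $R$ disjoint reported intervals then controls the FDR with location tolerance $b$, in the sense of \cite{CHS}.

\subsection{The evidence carried by a jump}

For a kernel $c$ define
\[
\Psi_g(c,\rho)=\frac12\log\bigg(1+\frac{\rho c_0^2}{\av{g|\hat c|^2}+\rho\sum_{j>0}c_j^2}\bigg).
\]
The last sum measures how much a jump inflates the denominator in \eqref{eq:p}. Only half of the kernel enters it, because the test is one-sided. The next lemma is a form of Salz's formula \cite{Salz,CDEF}.

\begin{lemma}\label{lem:salz}
For every $\rho>0$, $\ \sup_c\Psi_g(c,\rho)\ge\mI_g(\rho)$.
\end{lemma}

\begin{proof}
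Let $\Gamma_n(f)$ be the $n\times n$ Toeplitz matrix with symbol $f$. Szeg\H o's theorem \cite{GS} states that $n^{-1}\log\det\Gamma_n(f)\to\av{\log f}$ when $f\ge0$ and $\log f$ are integrable. Put $A_k=\Gamma_n(g)+\rho\sum_{j>k}e_je_j^\top$ for $0\le k\le n$. By the matrix determinant lemma,
\[
\frac1n\sum_{k=1}^n\log\{1+\rho(A_k^{-1})_{kk}\}=\frac1n\log\frac{\det\Gamma_n(g+\rho)}{\det\Gamma_n(g)}\longrightarrow2\mI_g(\rho).
\]
Take a $k$ whose term is at least the average. We have $(A_k^{-1})_{kk}=\max_{c\ne0}c_k^2/(c^\top A_kc)$. Shift the maximizer so that index $k$ becomes $0$, approximate it by a rational vector, and clear denominators.
\end{proof}

For a target $v$ with window $W$, define its \emph{evidence} and a search cost by
\[
\mE(v)=\max\{\log(w_i/p_i):v\in I_i\subset W\},\qquad \Delta=\log(L/d)+2\log\log(3L/d).
\]
For $\beta\in(1,3)$ let
\[
g_\beta(\omega)=\{2\sin(\omega/2)\}^4\sum_{l\in\mathbb Z}|\omega+2\pi l|^{\beta-4}.
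\]
This density satisfies the spectral condition in (B) with $\kappa=1$. In particular, $g_2(\omega)=4\sin^2(\omega/2)$.

\begin{lemma}\label{lem:fixed}
Let (C1) hold. Fix a kernel $c$ supported in $[-k^-,k^+]$, and let $\gamma$ be a power of two with $(k^++1)\gamma\le d'$.
\begin{itemize}
\item In case (A), take $\gamma=1$, $g_*=g$ and $\rho_L=a^2/d$.
\item In case (B), suppose $\gamma\to\infty$ and put $g_*=g_\beta$ and $\rho_L=a^2\gamma^\beta/(\kappa d)$.
\end{itemize}
If $\rho_L$ is bounded and $\rho_Ld/\gamma\to\infty$, then uniformly over targets,
\[
\mE(v)\ge(1-o_P(1))\frac d\gamma\Psi_{g_*}(c,\rho_L)-\Delta-O\Big(\log\frac d\gamma\Big).
\]
\end{lemma}

\begin{proof}
Let $W=[v-d+1,v+d']$. The mirror case uses the reflected kernel and a right test. Put $r=\lfloor d/\gamma\rfloor-k^--1$, which tends to infinity. Let $h$ be the largest power of two not exceeding $\max(1,\gamma/r)$, and let $t$ be the largest multiple of $h$ not exceeding $v$. Then $\theta=(v-t)/\gamma$ lies in $[0,1/r]$, and the interval of this left test contains $v$ and lies in $W$. For large $L$ we have $h\ge\gamma/(2r)$ and $\gamma\ge d/(2r)$. So \eqref{eq:w} gives
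\[
\log(1/w)\le\Delta+O(\log r).
\]

We may write $U_j=a_vc(j+\theta)+\zeta_j$, where $\zeta$ is centered, stationary and Gaussian. In case (A) its spectral density is $g|\hat c|^2$. In case (B), the transform of $u\mapsto c(u/\gamma)$ is $\hat c(\gamma\omega)\gamma^{-1}\{\sin(\gamma\omega/2)/\sin(\omega/2)\}^2$. Therefore
\[
\frac{{\rm Cov}(\zeta_0,\zeta_j)}{\kappa\gamma^{1-\beta}}=\frac1{2\pi}\int_{-\gamma\pi}^{\gamma\pi}\frac{\gamma^\beta g(u/\gamma)}{\kappa}\Big(\frac{\sin(u/2)}{\gamma\sin\{u/(2\gamma)\}}\Big)^4|\hat c(u)|^2e^{iju}\,du .
\]
The integrand is dominated by a multiple of $\min(|u|^\beta,|u|^{\beta-4})$. So the right side converges to $\av{g_\beta|\hat c|^2e^{ij\omega}}$, uniformly in $j$.

In both cases the limiting covariances tend to zero as $j\to\infty$, by the Riemann--Lebesgue lemma. With $\tau^2={\rm Var}(\zeta_0)$ it follows that
\[
{\rm Var}\Big(\sum_{j=1}^{r-1}\zeta_j^2\Big)=2\sum_{j,k}{\rm Cov}(\zeta_j,\zeta_k)^2=o(r^2\tau^4),
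\qquad \frac{r\tau^2}{a^2}\sim\frac{\av{g_*|\hat c|^2}}{\rho_L}.
\]
The last quantity is bounded away from zero. Also $\tau/a\to0$, since $r\rho_L\to\infty$. Only boundedly many of the numbers $c(j+\theta)$ are nonzero. Hence, uniformly in $|a_v|\ge a$,
\[
\frac{U_0}{a_v}=c_0+o_P(1),\qquad \sum_{j=1}^{r-1}\frac{U_j^2}{a_v^2}\le(1+o_P(1))\Big(\sum_{j>0}c_j^2+\frac{\av{g_*|\hat c|^2}}{\rho_L}\Big).
\]
Insert these in \eqref{eq:p}, and use $\log\{1+(1-\delta)u\}\ge(1-\delta)\log(1+u)$ for $0\le\delta\le1$.
\end{proof}

\begin{lemma}\label{lem:evidence}
Let (C1) hold and $(d'/d)\Lambda(a,d)\to\infty$. For each $\eta\in(0,1)$, uniformly over targets,
\[
\P\{\mE(v)\ge(1-\eta)\Lambda(a,d)-\Delta\}\to1 .
\]
\end{lemma}

\begin{proof}
Note that $\Lambda=\Lambda(a,d)\to\infty$. In case (A) we have $\Lambda\sim d\,\mI_g(\rho)$ and $d'\to\infty$. Apply Lemma \ref{lem:fixed} to a kernel from Lemma \ref{lem:salz}.

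In case (B), use \eqref{eq:small} to choose $\delta>0$ such that
\[
\mI_{g_\beta}(\rho)\ge(1-\eta/3)\frac{\rho^{1/\beta}}{2\sin(\pi/\beta)}\qquad\text{for }\rho\le8\delta .
\]
Choose a power of two $\gamma$ with $\delta\le\rho_L<8\delta$. Then $\gamma\to\infty$. It suffices to treat subsequences along which $\rho_L$ has a limit $\rho$. By \eqref{eq:small},
\[
\Lambda\sim\frac d\gamma\,\frac{\rho^{1/\beta}}{2\sin(\pi/\beta)} .
\]
Thus $d/\gamma$ is of order $\Lambda$, and $d'/\gamma\to\infty$. Lemma \ref{lem:salz} provides a kernel with $\Psi_{g_\beta}(c,\rho)\ge(1-\eta/3)\mI_{g_\beta}(\rho)$. Lemma \ref{lem:fixed} now gives the claim, because $\log(d/\gamma)=o(\Lambda)$.
\end{proof}

\subsection{Noise that imitates a jump}

A \emph{pulse} is a real sequence $s$ supported in $[0,m]$, with $s_0=1$. The main theorem uses only the unit pulse, for which $m=0$. Longer pulses are needed in \S\ref{sec:short}. For an integer $\ell\ge1$ put
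\[
\Lambda_s=\frac\ell2\av{\log\Big(1+\frac{a^2|\hat s|^2}{\ell g}\Big)} .
\]
For the unit pulse, $\Lambda_s=\Lambda(a,\ell)$.

Let $G\subset[1,n-m]$ be an interval of $\ell$ points and let $v\in G$. Consider
\begin{equation}\label{eq:mimic}
x(t)=\xi(t)+a\sum_{j\in\mathbb Z}\epsilon_j\,s_{t-j},\qquad t=1,\dots,n .
\end{equation}
Let $P$ be its law when the $\epsilon_j$ are independent $N(0,1/\ell)$ variables, independent of $\xi$. This law is centered and stationary. Let $Q$ be the law obtained by replacing $\epsilon_j$ with $\mathbf 1(j=v)$ for $j\in G$.

\begin{lemma}\label{lem:mimic}
For all $u>0$, $\ Q\{\log(dQ/dP)>\Lambda_s+u\}\le3\Lambda_s/u^2$. In particular, for every event $A$,
\begin{equation}\label{eq:change}
Q(A)\le e^{\Lambda_s+u}P(A)+3\Lambda_s/u^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=a^2/\ell$, $f=g+\rho|\hat s|^2$ and $\chi=\rho|\hat s|^2/f$. Let $F$ be the $n\times\ell$ matrix with columns $\sqrt\rho\,(s_{t-j})_t$, $j\in G$. Then $P=N(0,\Sigma)$ with $\Sigma=\Gamma_n(f)$, and $Q=N(\sqrt\ell Fe_v,\Sigma-FF^\top)$. The latter covariance dominates $\Gamma_n(g)$ and so is positive definite. Hence the eigenvalues $m_k$ of $M=F^\top\Sigma^{-1}F$ lie in $[0,1)$.

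Pad these eigenvalues with zeros. After a linear change of variables, $P$ is standard normal. Under $Q$ the coordinates become $\theta_k+\sqrt{1-m_k}\,Z_k$, with $Z_k$ independent standard normal and $\sum_k\theta_k^2=\ell M_{vv}$. Thus under $Q$,
\[
\log\frac{dQ}{dP}=\sum_k\Big\{-\tfrac12\log(1-m_k)-\tfrac12m_kZ_k^2+\theta_k\sqrt{1-m_k}\,Z_k+\tfrac12\theta_k^2\Big\}.
\]
Let $\phi(t)=-\log(1-t)-t$. The mean of this variable is $\frac12\sum_k\phi(m_k)+\frac12\ell M_{vv}$, and its variance is at most $\frac12{\rm tr}\,M+\ell M_{vv}$.

For any $q\in\mathbb R^n$, maximizing pointwise in $\omega$ gives
\[
q^\top\Sigma^{-1}q=\max_{c\in\mathbb R^n}\av{2\,{\rm Re}(\hat q\,\overline{\hat c})-f|\hat c|^2}\le\av{|\hat q|^2/f}.
\]
Therefore $q^\top Mq\le\av{\chi|\hat q|^2}$ for every vector $q$ indexed by $G$. In particular, each diagonal entry of $M$ is at most $\av\chi$.

Now let $q_1,\dots,q_\ell$ be orthonormal eigenvectors of $M$. Then $\av{|\hat q_k|^2}=1$ and $\sum_k|\hat q_k(\omega)|^2=\ell$ for all $\omega$. As $\phi$ is increasing and convex, Jensen's inequality yields
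\[
\sum_k\phi(m_k)\le\sum_k\av{\phi(\chi)|\hat q_k|^2}=\ell\av{\phi(\chi)} .
\]
So the mean is at most $\frac\ell2\av{\phi(\chi)+\chi}=\frac\ell2\av{-\log(1-\chi)}=\Lambda_s$. The variance is at most $\frac32\ell\av\chi\le3\Lambda_s$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $s$ be a pulse with $s_1=\dots=s_{d'}=0$ and $m\le d$, and put $\ell=d+d'+m$. Suppose that $\lambda\to\infty$, that $\Lambda_s\le(1-\varepsilon)\lambda$ for a fixed $\varepsilon>0$, and that either $m=0$ or $\log d=o(\lambda)$. Then any procedures with $\FDR\le\alpha$ under all Gaussian laws satisfy $\limsup\Power\le\alpha$.
\end{proposition}

\begin{proof}
Divide $[1,L]$ into $J$ independent blocks of length $n=\lfloor L/J\rfloor$, and fill any remaining indices with independent standard normal variables. Each block contains $N=\lfloor n/(\ell+m)\rfloor$ disjoint cells of $\ell+m$ consecutive points, and $\log N=\lambda+O(1)$.

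Let $Q_k$ be the law $Q$ above in which $G$ consists of the first $\ell$ points of cell $k$ and $v=\max G-d'$. On $W=[\min G+m,\max G]$, formula \eqref{eq:mimic} reduces to $\xi(t)+a\mathbf 1(t=v)$. So $v$ is a target with window $W$. Give block $j$ the law $Q_{k_j}$, with $k_1,\dots,k_J$ independent and uniform. It suffices to bound the power averaged over the $k_j$.

A non-null interval must meet a chosen cell or cross the end of a block. If $m=0$, it must contain a target, or cross an end of a chosen cell, or cross the end of a block. So there are at most $KJ$ disjoint non-null intervals, where $K=4$ if $m=0$ and $K=\ell+m+1$ otherwise. In either case $\log K=o(\lambda)$.

Fix $C>1$. Since $R\le V+KJ$, FDR control implies
\[
\P(R>CKJ)\le\frac\alpha{1-1/C}.
\]
Let $R_j$ be the largest number of disjoint reported intervals inside block $j$. Then $\sum_jR_j\le R$. When $R\le CKJ$, at most $J/C$ blocks have $R_j>C^2K$.

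Let $A_{jk}$ be the event that $R_j\le C^2K$ and some reported interval lies in cell $k$ of block $j$. We always have $\sum_k\mathbf 1(A_{jk})\le C^2K$. Condition on the other blocks and on any randomization, and apply \eqref{eq:change} with $u=\varepsilon\lambda/2$. The law $P$ is the same for all $k$, so
\[
\frac1N\sum_{k=1}^NQ_k(A_{jk})\le\frac{C^2Ke^{(1-\varepsilon/2)\lambda}}N+\frac{12}{\varepsilon^2\lambda}\longrightarrow0 .
\]
If target $j$ is discovered, then either $A_{jk_j}$ occurs or $R_j>C^2K$. Hence
\[
\limsup\Power\le\frac{\alpha}{1-1/C}+\frac1C .
\]
Let $C\to\infty$.
\end{proof}

\subsection{The boundary}

\begin{theorem}\label{thm:main}
Let $\lambda=\log\{L/(Jd)\}\to\infty$ and fix $\varepsilon>0$.

(i) Suppose that (C1) and (C2) hold and that $\Lambda(a,d)\ge(1+\varepsilon)\lambda$. Then Algorithm \ref{alg} has $\Power\to1$.

(ii) Suppose that $\Lambda(a,d+d')\le(1-\varepsilon)\lambda$. Then any procedures with $\FDR\le\alpha$ under all Gaussian laws have $\limsup\Power\le\alpha$.

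In particular, by \eqref{eq:mono}, if (C1) and (C2) hold and $d'=o(d)$, the boundary is $\Lambda(a,d)=\lambda$.
\end{theorem}

\begin{proof}
Part (ii) is Proposition \ref{prop:lower} with the unit pulse.

For (i), call a target \emph{strong} if $\mE(v)\ge\log\{2H_L/(\alpha J)\}$. By (C2),
\[
\Delta+\log\{2H_L/(\alpha J)\}=\lambda+O(\log\log L)=(1+o(1))\lambda .
\]
So by Lemma \ref{lem:evidence} each target is strong with probability tending to one, uniformly. By Markov's inequality, at least $k=\lceil J/2\rceil$ targets are strong with probability tending to one. Each strong target contributes to $\mS(k)$ an interval that contains it and lies in its window. The windows are disjoint, so on this event $\hat k\ge k$ and every strong target is discovered.
\end{proof}

The proof of (ii) uses FDR control only for laws with $J$ jumps and at most $3J$ changes in the law of the noise.

\begin{example}[Short and long memory]
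In case (B), \eqref{eq:small} turns the equation $\Lambda(a,d)=\lambda$ into
\[
a^2d^{\beta-1}\sim\kappa\,\{2\sin(\pi/\beta)\,\lambda\}^\beta .
\]
The memory of the noise thus determines the power of the logarithm. For short memory with long-run variance $\sigma^2$ the equation is $a^2d\sim4\sigma^2\lambda^2$. This includes the Gaussian autocorrelation model of \cite{CHS}, sampled at the integers. For equal stretches, $d'=d$, the theorem places the critical value of $a^2d$ between $2\sigma^2\lambda^2$ and $4\sigma^2\lambda^2$. For white noise of variance $\sigma^2$, both (A) and (B) are covered by the closed form
\[
\Lambda(a,d)=d\,{\rm arsinh}\Big(\frac a{2\sigma\sqrt d}\Big).
\]
\end{example}

The same quantity determines the smallest significance level at which one late jump can be detected in homogeneous noise.

\begin{proposition}\label{prop:single}
Consider testing the hypothesis that $[1,L]$ is null, at level $\alpha_L$, against $x(t)=a\mathbf 1(t=d)+\xi(t)$, where $d+d'=L$. Suppose that $\Lambda=\Lambda(a,L)\to\infty$ and fix $\varepsilon>0$.

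(i) If (C1) holds, $d'=o(L)$, $d'\Lambda/L\to\infty$ and $\log(1/\alpha_L)\le(1-\varepsilon)\Lambda$, then the Bonferroni version of Algorithm \ref{alg} rejects with probability tending to one.

(ii) If $\log(1/\alpha_L)\ge(1+\varepsilon)\Lambda$, then every test of level $\alpha_L$ has power tending to zero.
\end{proposition}

\begin{proof}
Part (i) follows from Lemma \ref{lem:evidence} and \eqref{eq:mono}, since $\Delta=O(1)$. For (ii), apply \eqref{eq:change} with the unit pulse, $n=\ell=L$ and $u=\varepsilon\Lambda/2$.
\end{proof}

\section{Short segments and location tolerance}

\subsection{The crossover to the boundary for known noise}\label{sec:short}

Condition (C2) excludes very short stretches on one side of the jump, as occur at the ends of a short copy number alteration. For short memory noise this case can also be solved exactly. Put
\[
T=\frac{ad'}{\sigma\sqrt d},\qquad \Lambda^*=\frac{a\sqrt d}{2\sigma}\tanh T=\frac d{2d'}\,T\tanh T .
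\]

\begin{theorem}\label{thm:tanh}
Let (C1)(B) hold with $\beta=2$ and $\kappa=\sigma^2$. Suppose that $d'\to\infty$, $d'=o(d)$ and $\log d+\log\log L=o(\lambda)$. Fix $\varepsilon>0$.

(i) If $\Lambda^*\ge(1+\varepsilon)\lambda$, then Algorithm \ref{alg} has $\Power\to1$.

(ii) If $\Lambda^*\le(1-\varepsilon)\lambda$, then any procedures with $\FDR\le\alpha$ under all Gaussian laws have $\limsup\Power\le\alpha$.
\end{theorem}

\begin{proof}
We may assume that $T\to T_0\in[0,\infty]$. If $T_0=\infty$, then $\Lambda^*\sim\Lambda(a,d)\sim\Lambda(a,d+d')$ and $(d'/d)\Lambda(a,d)\sim T/2\to\infty$, so Theorem \ref{thm:main} applies. From now on let $T_0<\infty$. Then $\Lambda^*$ is of order $a^2d'$.

(i) Fix a large integer $K$, and choose a power of two $\gamma$ with $K\le d'/\gamma<2K$. Pass to a subsequence on which $k=\lfloor d'/\gamma\rfloor$ is constant. Let
\[
\psi(u)=\frac{\sinh\{T_0(1-u)\}}{\sinh T_0},\qquad\text{so that}\quad\int_0^1(\psi'^2+T_0^2\psi^2)=T_0\coth T_0\ge1 .
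\]
For $T_0=0$ these expressions are read as $1-u$ and $1$. Put $c_j=\psi(j/k)$ for $0\le j\le k$, $c_j=1+j/k^2$ for $-k^2\le j\le0$, and $c_j=0$ otherwise. Since $c_k=0$, we may take $k^+=k-1$ in Lemma \ref{lem:fixed}. We have
\[
\av{g_2|\hat c|^2}=\sum_j(c_{j+1}-c_j)^2\le\frac1k\int_0^1\psi'^2+\frac1{k^2},\qquad\sum_{j>0}c_j^2\le k\int_0^1\psi^2 .
\]
Moreover $\rho_L=T^2\gamma^2/d'^2$ lies between $T^2/(k+1)^2$ and $T^2/k^2$. For large $L$ it follows that
\[
\frac d\gamma\Psi_{g_2}(c,\rho_L)\ge\{1-O(1/K)\}\,\frac{dk}{d'}\cdot\frac{T\tanh T}{2k}=\{1-O(1/K)\}\Lambda^* ,
\]
with constants depending only on $T_0$. The same bound holds for a sufficiently close rational approximation of $c$ with the same support, and hence for a kernel.

Finally, $\rho_Ld/\gamma$ is of order $\Lambda^*\to\infty$, and $\log(d/\gamma)=o(\lambda)$. If $K$ is large enough, Lemma \ref{lem:fixed} shows that each target is strong with probability tending to one. We conclude as in Theorem \ref{thm:main}(i).

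(ii) We construct a pulse that jumps up, stays flat for $d'$ steps and then returns gradually to its starting level. Let
\[
\varphi(u)=\frac{\cosh\{T(1-u)\}}{\cosh T},\qquad\text{so that}\quad\int_0^1(\varphi'^2+T^2\varphi^2)=T\tanh T .
\]
Put $\varphi_j=\varphi(j/d')$ for $0\le j\le d'$, and $\pi_j=\varphi_{j-1}-\varphi_j>0$ for $1\le j\le d'$. Define
\[
\Phi(z)=\sum_{j=0}^{d'}\varphi_jz^j,\qquad B(z)=1-\sum_{j=1}^{d'}\pi_jz^j,\qquad q=\varphi_{d'}=\frac1{\cosh T}.
\]
Then $(1-z)\Phi(z)=B(z)-qz^{d'+1}$. Since $\sum_j\pi_j=1-q<1$, the polynomial $B$ has no zero in the closed unit disk. So $\av{\log|B(e^{i\omega})|}=0$.

Let $\tau=d'+1+Y_1+\dots+Y_N$, where all variables are independent, $\P(N=n)=q(1-q)^n$ for $n\ge0$, and $\P(Y_i=j)=\pi_j/(1-q)$. Then $\E z^\tau=qz^{d'+1}/B(z)$. The sequence $S_j=\P(\tau>j)$, $j\ge0$, therefore has generating function $\Phi/B$. For $0<\rho\le T^2/d'^2$, Jensen's inequality gives
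\begin{equation}\label{eq:jensen}
\av{\log(1+\rho|\hat S|^2)}\le\log\av{|B|^2+\rho|\Phi|^2}\le\sum_j\pi_j^2+\rho\sum_j\varphi_j^2\le\frac{T\tanh T}{d'}+\frac{T^2}{d'^2}.
\end{equation}

To obtain finite support, let $n_0\to\infty$ with $n_0d'=o(d)$. Define $\tilde\tau$ and $\tilde S$ as above, with $\min(N,n_0)$ in place of $N$. Since $q$ is bounded away from zero,
\begin{equation}\label{eq:trunc}
\|S\|_2^2\le\E\tau=O(d'),\qquad\|S-\tilde S\|_2^2\le\E(\tau-\tilde\tau)=o(d').
\end{equation}
Take $s_j=\mathbf 1(j=0)-\P(\tilde\tau=j)$. This pulse has $s_1=\dots=s_{d'}=0$ and $m=o(d)$, so $\ell=d+d'+m\sim d$. Also $|\hat s|\le2$ and $\hat s=(1-e^{i\omega})\hat{\tilde S}$.

Fix $\eta>0$ and put $\rho=a^2/(\sigma^2\ell)\le T^2/d'^2$. On a neighborhood of $\omega=0$ we have $g\ge\sigma^2|1-e^{i\omega}|^2/(1+\eta)$, and outside it $g$ is bounded below. Hence
\[
\Lambda_s\le(1+\eta)\frac\ell2\av{\log(1+\rho|\hat{\tilde S}|^2)}+O(a^2).
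\]
By \eqref{eq:trunc} and the Cauchy--Schwarz inequality, replacing $\tilde S$ with $S$ changes the right side by $o(\ell\rho d')=o(a^2d')$. Both error terms are $o(\Lambda^*)$. Now \eqref{eq:jensen} gives $\Lambda_s\le(1+\eta+o(1))\Lambda^*$, and Proposition \ref{prop:lower} applies for small $\eta$.
\end{proof}

When $T\to0$ the boundary becomes $a^2d'=2\sigma^2\lambda$. For $J=1$ this is, to first order, the boundary for independent noise of known variance \cite{JW}. On the boundary we have $T\tanh T=2\lambda d'/d$. So, in the range of the theorem, the constant $2$ is retained if and only if $d/d'$ is of larger order than $\lambda$.

\subsection{The optimal location tolerance}

Now let $d'=d\ge b$. Say that a target is \emph{located within $b$} if it belongs to a reported interval of at most $b$ points. Under familywise error control the answer is exact even though the two stretches are equally long.

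\begin{theorem}\label{thm:tol}
Let $L/d\to\infty$ and fix $\varepsilon\in(0,1)$.

(i) Suppose that (C1) holds with $b$ in place of $d$, and that $\Lambda(a,b)\ge(1+\varepsilon)\log(L/b)$. Then the Bonferroni version of Algorithm \ref{alg} locates any given target within $b$ with probability tending to one, uniformly.

(ii) Suppose that $\Lambda(a,b)\le(1-\varepsilon)\log(L/d)$. For any procedures with $\FWER\le\alpha$ under all Gaussian laws, there are Gaussian laws with a target that is located within $b$ with probability at most $\alpha+o(1)$.
\end{theorem}

\begin{proof}
(i) Let $b'=\lceil b/\sqrt{\Lambda(a,b)}\rceil=o(b)$. The target is also a target for the lengths $(b-b',b')$, with a window of $b$ points. Apply Lemma \ref{lem:evidence} to these lengths. By \eqref{eq:mono}, $\Lambda(a,b-b')\sim\Lambda(a,b)$, and the search cost is $(1+o(1))\log(L/b)$. So the evidence exceeds $\log(1/\alpha)$ with probability tending to one.

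(ii) Let $Q$, with density $f$, be the law of $a\mathbf 1(t=d)+\xi(t)$ on $[1,2d]$. Group the intervals of at most $b$ points that contain $d$ according to their left endpoints, in runs of $\lceil\varepsilon b/2\rceil$, and take the union of each group. This gives intervals $G_1,\dots,G_K\subset[1,2d]$ with $K\le1+2/\varepsilon$. Each contains $d$ and has at most $(1+\varepsilon/2)b$ points.

For $k\le K$ define a Gaussian density $f_k$ on $[1,2d]$ as follows. On $G_k$ the data are centered and stationary with spectral density $g+a^2/|G_k|$. The conditional law of the remaining coordinates is the same as under $Q$. Then $G_k$ is null under $f_k$, and $f/f_k$ is the likelihood ratio of Lemma \ref{lem:mimic} for the unit pulse with $n=\ell=|G_k|$. By \eqref{eq:mono}, $\Lambda(a,|G_k|)\le(1-\varepsilon/2)\log(L/d)$. Hence, with $C=(L/d)^{1-\varepsilon/4}$, the set
\[
\Omega=\{f\le Cf_k\text{ for all }k\}
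\]
satisfies $Q(\Omega)\to1$.

Divide $[1,L]$ into $N=\lfloor L/(2d)\rfloor$ independent blocks of length $2d$, filling any remainder with independent standard normal variables. In the \emph{reference experiment}, block $j$ receives an independent uniform label $k_j$, and its data $x_j$ have density $f_{k_j}$. Put $\bar f=K^{-1}\sum_kf_k$ and $Y_j=(f/\bar f)(x_j)\mathbf 1(x_j\in\Omega)$. Let $D_j$ be the event that some reported interval of at most $b$ points contains the $d$th point of block $j$. Define
\[
Z=\frac1N\sum_jY_j\mathbf 1(D_j),\qquad \bar Z=\frac1N\sum_jY_j .
\]
If instead one uniformly chosen block is given the law $Q$, its target is located within $b$ with probability at most $\E Z+Q(\Omega^c)$. Here and below, $\E$ and $\P$ refer to the reference experiment. It suffices to show that $\E Z\le\alpha+o(1)$.

Given the data and any randomization, the labels are independent. Every label of block $j$ has conditional probability at least $Y_j/(KC)$. If $D_j$ occurs, at least one label makes a reported interval null. So the conditional probability of no false discovery is at most $\exp\{-NZ/(KC)\}$. Since $\FWER\le\alpha$ and $N/C\to\infty$, we get $\P(Z>\delta)\le\alpha+o(1)$ for each $\delta>0$.

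Finally, $0\le Y_j\le C$ and $\E Y_j\le1$, so ${\rm Var}(\bar Z)\le C/N\to0$. Therefore
\[
\E Z\le\delta+\P(Z>\delta)+\E(\bar Z-1)_+\le\delta+\alpha+o(1).
\]
Let $\delta\to0$.
\end{proof}

If $\log(L/d)\sim\log(L/b)$, the two parts match. For short memory noise with $a^2/b\to0$, the critical length is $b\sim4\sigma^2\log^2(L/b)/a^2$.

\section{Discussion}

\subsection{The kernel and the bandwidth}

The proofs give an answer, for this model, to the bandwidth question raised in \cite{CHS}. In short memory noise the kernel that attains the boundary is asymmetric. It decays slowly into the long stretch, and like a hyperbolic sine into the short one, on the scale $d'/T=\sigma\sqrt d/a$. For large $T$ the latter decay is nearly exponential, and on the boundary its scale is about $d/(2\lambda)$. A wider kernel would reduce the noise further, but it would let the jump inflate its own variance estimate. The bandwidth is then limited by this effect before it is limited by the neighboring change points.

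\subsection{What is not settled}

When $d'$ is comparable to $d$, Theorem \ref{thm:main} determines the FDR boundary only up to the factor $1+d'/d\le2$ in $\Lambda$. We do not know the exact constant there.

The multiple testing lower bounds concern procedures that remain valid when the noise changes along the sequence. Those in Theorems \ref{thm:tanh} and \ref{thm:tol} use laws with many nuisance changes outside the target windows. None of them rules out better power when the noise is known to be homogeneous, so that its correlation can be learned from distant parts of the record.

Algorithm \ref{alg} controls the error rate at every sample size, but its power guarantees are asymptotic and its list of kernels was chosen for the proofs. Theorem \ref{thm:fdr} holds for any fixed list, so a few hyperbolic sine kernels could be used in practice. We have not studied this numerically.

\end{document}
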